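\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Maximal Guesswork Leakage with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal guesswork leakage has been defined for an adversary who remembers all past guesses and for one who remembers none. We ask how much leaks to an adversary whose guesses come from a randomized machine with $s$ states. We determine this leakage to within two bits for every finite source and every $s$. It need not lie between the two known leakages. On the binary erasure source those two coincide, yet every finite $s\geq2$ leaks strictly more. In general, finite memory raises the leakage by at most $\log s$ over the oblivious value and by at most two bits over the unlimited-memory value, and both bounds are optimal. For $n$ uses of a noisy channel such as the binary symmetric channel, each bit of memory adds one bit of leakage until $s$ reaches order $\sqrt n$. The results rest on two-sided bounds, with optimal constants, on the $s$-state guesswork of an arbitrary distribution.
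\end{abstract}

\section{Introduction}
An operational measure of leakage describes how much a released variable $Y$ helps a specified adversary. Its value as a security guarantee depends on how well it holds up when the adversary's resources differ from those assumed. In a brute-force attack, one such resource is the memory used to organize the search.

Building on maximal leakage~\cite{IssaWK20} and guesswork~\cite{Massey94,Arikan96}, Kurri, Managoli, and Prabhakaran~\cite{KurriMP24} measured leakage by the largest factor by which $Y$ can shorten the search for a secret correlated with $X$. They treated an adversary with unlimited memory and an \emph{oblivious} one, whose guesses are independent and identically distributed (i.i.d.)~\cite{HanawalS10,Boztas12,HuleihelSM17,Salamatian19}. Their pointwise measure was later related to general cost functions in~\cite{Saeidian24}. On the binary erasure source with erasure probability $\delta$, Theorems~3 and~4 of~\cite{KurriMP24} give the same value, $\log\frac{2}{1+\delta}$, for the two adversaries. This suggests a question: \emph{do these two adversaries bracket all the others, and how does leakage depend on memory in between?}

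We answer this question for time-invariant randomized machines with $s$ states, the memory model of Hellman and Cover~\cite{HellmanC70}. Memory speeds up the search both with and without $Y$, so its effect on the ratio of the two search times is not evident.

The closest earlier work on the search time itself concerns uncoordinated searchers. Fraigniaud, Korman, and Rodeh~\cite{FraigniaudKR16} and Korman and Rodeh~\cite[Theorem~2]{KormanR17} showed that independent guesses from a growing set are essentially within a factor $4$ of optimal. That scheme uses a counter which grows with the running time. The same factor appears below, where we also bound the cost of replacing the counter by $s$ states. Merhav~\cite{Merhav19} uses finite-state machines to generate the symbols within one guess, with successive guesses independent. Memory bounds for collective search in the plane appear in~\cite{FeinermanK12}. These works do not consider leakage.

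We obtain the following results.
\begin{itemize}
\item We bound the $s$-state guesswork of every distribution above and below by multiples of one explicit expression. Both constants are optimal (Theorem~\ref{thm:guess}).
\item We determine the $s$-state leakage of every source to within two bits by a convex quadratic program (Theorem~\ref{thm:formula}).
\item The leakage exceeds the oblivious leakage by at most $\log s$, and maximal guesswork leakage by at most two bits. Neither bound can be improved (Theorem~\ref{thm:compare}). A number of states linear in the leakage suffices to come within two bits of the unlimited-memory value (Corollary~\ref{cor:states}).
\item For i.i.d.\ sources satisfying a nondegeneracy condition, memory adds $\log\min\{s,\sqrt n\}+O(1)$ to the leakage (Theorem~\ref{thm:iid}).
\item On the binary erasure source, every finite $s\ge2$ leaks more than both extremes, and the gap persists as $s\to\infty$ (Theorem~\ref{thm:bes}).
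\end{itemize}

\section{Preliminaries}
Alphabets are finite and logarithms are natural, so two bits is $\log4$. We assume without loss of generality that $X$ and $Y$ have full support, and write $W=P_{Y|X}$.

\subsection{Guesswork}
For a nonnegative vector $p=(p_u)_{u\in\mathcal U}$, let $|p|=\sum_up_u$ and
\begin{align}
g(p)=\sum_{u,v}\min\{p_u,p_v\},\quad b(p)=\sum_{u,v}\sqrt{p_up_v}.
\end{align}
Guessing in non-increasing order of $p$ gives the guesswork
\begin{align}\label{eq:ginf}
\gamma_\infty(p)=\sum_i i\,p_{(i)}=\tfrac12\big(|p|+g(p)\big).
\end{align}
The best i.i.d.\ guesses take expected time $\gamma_1(p)=b(p)$~\cite[Lemma~2]{Salamatian19}. These functions are homogeneous of degree one. For any such function $\phi$, we write $\phi(U)=\phi(P_U)$ and $\phi(U|Y)=\sum_y\phi(P_{UY}(\cdot,y))$.

\subsection{Maximal Guesswork Leakage}
\begin{definition}[The two leakages of~\cite{KurriMP24}]
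For $s\in\{1,\infty\}$, let
\begin{align}\label{eq:def}
\cL_s(X\to Y)=\sup_{U:U-X-Y}\log\frac{\gamma_s(U)}{\gamma_s(U|Y)},
\end{align}
where the alphabet of $U$ is finite but unrestricted. Then $\cL_\infty$ is maximal guesswork leakage, and $\cL_1$ is oblivious maximal $\rho$-guesswork leakage with $\rho=1$.
\end{definition}
For a distribution $Q$ on $\mathcal X$, define the average overlap and the average Bhattacharyya coefficient
\begin{align}
F(Q)&=\sum_{x,x',y}Q(x)Q(x')\min\{W(y|x),W(y|x')\},\\
B(Q)&=\sum_{x,x',y}Q(x)Q(x')\sqrt{W(y|x)W(y|x')}.
\end{align}
Both are positive semidefinite quadratic forms, and $0<F\le B\le1$. Denote their minima by $F_*$ and $B_*$.

\begin{lemma}\label{lem:ends}
$\cL_1=-\log B_*$ and $\cL_\infty=-\log F_*$.
\end{lemma}
The first identity restates~\cite[Theorem~4]{KurriMP24} for $\rho=1$: the oblivious leakage is the cutoff rate $R_0=-\log B_*$. The second agrees with~\cite[Theorem~3]{KurriMP24} on the binary erasure source. We use both as tools and prove them in Appendix~\ref{app:leak}.

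\section{Finite-State Guesswork}
\begin{definition}[$s$-state guesswork]
An $s$-state guesser on $\mathcal U$ is a conditional distribution $M(v,j|i)$, with $v\in\mathcal U$ and $i,j\in[1:s]$. It starts in state $1$. From state $i$, it guesses $v$ and moves to state $j$ with probability $M(v,j|i)$. If $T_u$ is the index of its first guess equal to $u$, the $s$-state guesswork is
\begin{align}
\gamma_s(p)=\min_M\sum_{u:p_u>0}p_u\,\E[T_u].
\end{align}
\end{definition}
The minimum exists because $\E[T_u]=\sum_{t\ge0}\Pr(T_u>t)$ is lower semicontinuous in $M$. One state gives oblivious guessing. With at least $|\mathrm{supp}(p)|$ states the guesser can run through the optimal list, so $\gamma_s(p)=\gamma_\infty(p)$. Zero entries of $p$ may be deleted without changing $\gamma_s(p)$.

\begin{theorem}[Finite-state guesswork]\label{thm:guess}
For every $p$ and every finite $s$,
\begin{align}
\frac12\Big(g(p)+\frac{b(p)}s\Big)\le\gamma_s(p)\le2\Big(g(p)+\frac{b(p)}s\Big),\label{eq:main}
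\end{align}
and neither $\frac12$ nor $2$ can be improved. Moreover,
\begin{align}
\sqrt{b(p)/s}\le\sqrt{\gamma_s(p)}\le\sqrt{b(p)/s}+27\sqrt{g(p)}.\label{eq:sqrt}
\end{align}
\end{theorem}
\begin{remark}
For a probability distribution, the lower bound in \eqref{eq:main} reads $\gamma_s\ge\gamma_\infty+\frac12(\gamma_1/s-1)$. Its case $s=1$ is Bozta\c{s}'s inequality $\gamma_\infty\le\frac12(1+b)$~\cite{Boztas97}. Equality holds for the uniform distribution on $s$ points.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:guess}]
The expected number of times $v$ is guessed during a search for $u$ defines a matrix of rank at most $s$. We combine this with the minimal-support argument of Motzkin and Straus~\cite{MotzkinS65} to obtain the lower bound. For the upper bounds, the guesser passes through its states in order, and each state lowers the remaining probabilities to a prescribed profile. This is a finite-state version of Koopman's allocation of search effort~\cite{Koopman57}. Appendix~\ref{app:guess} proves the inequalities, and Appendix~\ref{app:leak} shows that the constant $2$ is optimal.
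\end{proof}

\section{Finite-State Maximal Guesswork Leakage}
\begin{definition}[$s$-state maximal guesswork leakage]
For a positive integer $s$, define $\cL_s(X\to Y)$ by \eqref{eq:def}.
\end{definition}
As in~\cite{KurriMP24}, the adversary chooses its guesser after observing $Y$. The states limit only what it retains from one guess to the next.

\begin{theorem}[$s$-state maximal guesswork leakage]\label{thm:formula}
For every $P_{XY}$ and every finite $s$,
\begin{align}
\big|\cL_s(X\to Y)+\log\mu_s\big|\le\log4,
\end{align}
where $\mu_s=\frac12\min_Q\{F(Q)+B(Q)/s\}$.
\end{theorem}

\begin{theorem}[Comparison with the two extremes]\label{thm:compare}
For every $P_{XY}$ and every finite $s$,
\begin{align}\label{eq:compare}
\cL_1\le\cL_s\le\min\{\cL_1+\log s,\ \cL_\infty+\log4\}.
\end{align}
Both upper bounds are optimal:
\begin{align}
\sup_{P_{XY}}(\cL_s-\cL_1)&=\log s\quad\text{for each }s,\label{eq:sharp1}\\
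\lim_{s\to\infty}\sup_{P_{XY}}(\cL_s-\cL_\infty)&=\log4.\label{eq:sharp2}
\end{align}
\end{theorem}
\begin{remark}
A bound on maximal guesswork leakage therefore does not carry over unchanged to an adversary with less memory. The margin needed to cover all memory sizes and all sources is exactly two bits.
\end{remark}
\begin{proof}[Proof sketch of Theorems~\ref{thm:formula} and~\ref{thm:compare}]
Theorem~\ref{thm:guess} replaces $\gamma_s$ by sums over pairs of secrets. We bound these by decomposing $P_U$ into its level sets. In the other direction, we shatter $X$ as in~\cite{IssaWK20} into so many equally likely values that $s$ states are of no use without $Y$. The factor $4$ arises from secrets that can be listed with $s$ states once $Y$ is known, but not before. See Appendix~\ref{app:leak} for the full proof.
\end{proof}

\begin{corollary}[Memory needed for full leakage]\label{cor:states}
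If $s\ge\cL_\infty+\log3$, then $|\cL_s-\cL_\infty|\le\log4$.
\end{corollary}
\begin{remark}
The order of this threshold is optimal. Let $Y=X+Z$ modulo $N$, with $P_Z(i)\propto i^{-2}$ on $[1:N]$. By convexity and symmetry, the uniform $Q$ minimizes $F$ and $B$. Hence $F_*=\Theta(N^{-1}\log N)$ and $B_*=\Theta(N^{-1}\log^2N)$. By \eqref{eq:compare}, coming within a constant of $\cL_\infty$ requires $s=\Omega(\log N)=\Omega(\cL_\infty)$.
\end{remark}

We next consider $n$ i.i.d.\ copies $(X^n,Y^n)$ of $(X,Y)$.
\begin{theorem}[Leakage of i.i.d.\ sources]\label{thm:iid}
Suppose that $B$ has a minimizer $Q^*$ such that $0<W(y|x)<W(y|x')$ for some $y$ and some $x,x'\in\mathrm{supp}(Q^*)$.
\begin{enumerate}
\item[(a)] If $s=o(\sqrt n)$, then
\begin{align}
\cL_s(X^n\to Y^n)=nR_0+\log s+o(1).
\end{align}
\item[(b)] If $Q^*$ is the only minimizer and has full support, then, uniformly over $1\le s\le\infty$,
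\begin{align}
\cL_s(X^n\to Y^n)=nR_0+\log\min\{s,\sqrt n\}+O(1).
\end{align}
\end{enumerate}
\end{theorem}
\begin{remark}
The hypotheses hold for every binary-input channel with positive entries and distinct rows. The first hypothesis is a nonsingularity condition of the kind that governs prefactors in random coding bounds~\cite{AltugW14}. If the nonzero entries in each column of $W$ are equal, as for erasure channels, then $F=B$. In that case \eqref{eq:compare} gives $0\le\cL_s-nR_0\le\log4$ for all $n$ and $s$.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:iid}]
For the product input, $F/B=O(n^{-1/2})$. Under the hypothesis of (b), no input on $\mathcal X^n$ makes $F$ of smaller order. Part (a) then follows from \eqref{eq:sqrt}, and part (b) from Theorem~\ref{thm:formula}. The details are in Appendix~\ref{app:iid}.
\end{proof}

Finally, we return to the source that prompted the question.
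\begin{theorem}[Binary erasure source]\label{thm:bes}
Let $X$ be a uniform bit, and let $Y$ be $X$ erased with probability $\delta\in[0,1)$. For every $2\le s<\infty$,
\begin{align}
\cL_s>\cL_1=\cL_\infty=\log\frac2{1+\delta}.
\end{align}
Moreover, with $c_0=\frac32+\frac52\log\frac54>2.05$,
\begin{align}
\liminf_{s\to\infty}\cL_s\ge\log\frac1{\delta+(1-\delta)/c_0}>\cL_\infty.
\end{align}
\end{theorem}
\begin{remark}
For $\delta=0$, disclosing one bit leaks more than one bit. Also, $\cL_s$ does not converge to $\cL_\infty$, although $\gamma_s(U)=\gamma_\infty(U)$ eventually for each fixed $U$. We do not determine the exact value of $\cL_s$ for this source.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:bes}]
Take a uniform secret on $2s$ values, with $s$ values for each value of $X$. Strictness follows by ruling out equality in the lower bound of \eqref{eq:main}. The asymptotic gap follows by erasing loops from the guesser's path: at most $s$ steps remain, and the erased guesses cover new values no more efficiently than Poisson sampling. Appendix~\ref{app:bes} has the complete argument.
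\end{proof}

\appendices

\section{Proof of Theorem~\ref{thm:guess}}\label{app:guess}
Assume that all entries of $p$ are positive. Put $a_u=\sqrt{p_u}$, and abbreviate $g=g(p)$ and $b=b(p)$.

\subsection{Lower Bounds}
Fix an optimal guesser, so that every $\E[T_u]$ is finite. Let $q_i(v)$ be the probability of guessing $v$ from state $i$. Among the first $T_u$ guesses, let $n_u(i)$ be the expected number made from state $i$, and let $A_{uv}$ be the expected number equal to $v$. The event $\{T_u\ge t\}$ is determined before the $t$-th guess. Therefore
\begin{align}
A_{uv}=\sum_{i=1}^sn_u(i)q_i(v),
\end{align}
and $\operatorname{rank}A\le s$. Also $A_{uu}=1$ and $\sum_vA_{uv}=\E[T_u]$. Since one of any two values is guessed first, $A_{uv}+A_{vu}\ge1$.

Define
\begin{align}
\tilde A_{uv}=\frac{a_u}{a_v}A_{uv},\qquad\Gamma_{uv}=\frac{\min\{p_u,p_v\}}{a_ua_v},
\end{align}
and $K=\tilde A+\tilde A^{\mathsf T}-\Gamma$. The matrix $\Gamma$ is positive semidefinite, because
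\begin{align}\label{eq:layer}
\min\{p_u,p_v\}=\int_0^\infty\mathbf 1\{p_u>t\}\mathbf 1\{p_v>t\}\,dt.
\end{align}
The matrix $K$ is symmetric, has nonnegative entries and unit diagonal, and satisfies
\begin{align}\label{eq:aKa}
a^{\mathsf T}Ka=2\gamma_s(p)-g.
\end{align}

Let $\lambda$ be the minimum of $z^{\mathsf T}Kz$ over probability vectors $z$. Choose a minimizer whose support $S$ is as small as possible. Then $\lambda\ge\sum_uz_u^2\ge1/|S|$, and first-order optimality gives $(Kz)_u=\lambda$ for $u\in S$. If $d\ne0$ is supported on $S$ and sums to zero, then
\begin{align}\label{eq:split}
(cz+d)^{\mathsf T}K(cz+d)=c^2\lambda+d^{\mathsf T}Kd,\quad c\in\mathbb R.
\end{align}
Optimality of $z$ forces $d^{\mathsf T}Kd\ge0$. Equality is impossible, since moving from $z$ along $d$ would then give a minimizer of smaller support.

By \eqref{eq:split}, the principal submatrix $K_S$ is positive definite. Hence so is $\tilde A_S+\tilde A_S^{\mathsf T}=K_S+\Gamma_S$. It follows that $\tilde A_S$ is nonsingular, so $|S|\le s$ and
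\begin{align}\label{eq:MS}
\lambda\ge1/s.
\end{align}
Thus $a^{\mathsf T}Ka\ge b/s$, and \eqref{eq:aKa} gives the lower bound in \eqref{eq:main}.

Next let $\bar q(u)=\sum_iq_i(u)$. We have $1=A_{uu}\le\bar q(u)\E[T_u]$ and $\sum_u\bar q(u)=s$. By the Cauchy--Schwarz inequality, $\gamma_s(p)\ge\sum_up_u/\bar q(u)\ge b/s$. This is the lower bound in \eqref{eq:sqrt}.

\subsection{A Family of Guessers}
\begin{lemma}\label{lem:chain}
For positive vectors $p=p^0\ge p^1\ge\dots\ge p^s$,
\begin{align}\label{eq:chain}
\gamma_s(p)\le\sum_{j=1}^s|p^j|\sum_u\Big(\frac{p_u^{j-1}}{p_u^j}-1\Big)+|\mathcal U|\,|p^s|.
\end{align}
\end{lemma}
\begin{proof}
For $s=1$, this is the Cauchy--Schwarz bound $b(p)\le|p^1|\sum_up_u/p_u^1$. For $s\ge2$, put $d_u=p_u/p^1_u-1$ and $\tau=\sum_ud_u$. Add a new initial state to an optimal $(s-1)$-state guesser for $p^1$. With probability $d_v/(1+\tau)$, the new state guesses $v$ and stays. With the remaining probability $1/(1+\tau)$, it hands over by executing the first step of the old guesser.

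In a search for $u$, the handover precedes success with probability $1/(1+d_u)$. The expected number of steps up to and including success or handover is $(1+\tau)/(1+d_u)$. Excluding the handover step leaves $\tau/(1+d_u)$. Since $p_u/(1+d_u)=p_u^1$, we obtain $\gamma_s(p)\le\tau|p^1|+\gamma_{s-1}(p^1)$. Induction completes the proof.
\end{proof}

Put $\ell_u=-\log a_u$, and define for $t\in\mathbb R$
\begin{align}
f(t)=e^{-t}|\{u:\ell_u\le t\}|,\quad h(t)=e^t\sum_{u:\ell_u>t}p_u.
\end{align}
Termwise integration gives $\int f=\sqrt b$ and $\int f^2=\int h^2=g/2$. Therefore
\begin{align}\label{eq:kappa}
\kappa(p):=2\int f(f+h)\le2g.
\end{align}
Both constructions below use thresholds $t_1<\dots<t_s$, with $t_{-1}=t_0=-\infty$. We set $p^j_u=p_u$ whenever $\ell_u>t_j$. At the end we let $t_s\to\infty$, which removes the last term of \eqref{eq:chain}.

\subsection{The Upper Bound in \eqref{eq:main}}
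Since $\gamma_1=b$, we may assume $s\ge2$. For $\ell_u\le t_j$, set
\begin{align}
p_u^j=e^{-t_j-\max\{\ell_u,t_{j-1}\}}.
\end{align}
For these $u$, we have $p_u^{j-1}/p_u^j=e^{t_j-\max\{\ell_u,t_{j-2}\}}\ge1$. With $\alpha_j=\int_{t_{j-1}}^{t_j}f$ and $\alpha_0=0$, it follows that
\begin{align}
|p^j|&=e^{-t_j}\big(\alpha_j+f(t_j)+h(t_j)\big),\\
\sum_u\Big(\frac{p_u^{j-1}}{p_u^j}-1\Big)&=e^{t_j}(\alpha_j+\alpha_{j-1}).
\end{align}
As $t_s\to\infty$, Lemma~\ref{lem:chain} gives
\begin{align}
\gamma_s(p)\le{}&\sum_{j=1}^{s-1}(\alpha_j+\alpha_{j-1})(f+h)(t_j)\nonumber\\
&+\sum_{j=1}^s\alpha_j(\alpha_j+\alpha_{j-1}).\label{eq:twosums}
\end{align}
Let $w=\sqrt b/s$, and let $\xi$ be uniform on $(0,1)$. For $1\le j<s$, choose $t_j$ so that $\int_{-\infty}^{t_j}f=(j-1+\xi)w$. Then $\alpha_1=\xi w$, $\alpha_s=(2-\xi)w$, and $\alpha_j=w$ for $1<j<s$.

The thresholds have density $f/w$ on disjoint intervals, and $\alpha_j+\alpha_{j-1}\le2w$ for $j<s$. So the first sum in \eqref{eq:twosums} has mean at most $\kappa(p)$. For $s\ge3$, the second sum is
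\begin{align}
w^2\big(\xi^2+(1+\xi)+2(s-3)+(2-\xi)(3-\xi)\big),
\end{align}
with mean $(2s-\frac13)w^2$. For $s=2$, it is $w^2(\xi^2+4-2\xi)$, with mean $\frac{10}3w^2$. In both cases the mean is at most $2sw^2=2b/s$. Hence
\begin{align}
\gamma_s(p)\le\kappa(p)+2b/s\le2(g+b/s).
\end{align}

\subsection{The Upper Bound in \eqref{eq:sqrt}}
For $k\in\mathbb Z$, let
\begin{align}
c_k=\sum_{u:k-1<\ell_u\le k}a_u,\qquad D_k=\sum_{l}c_l\,e^{-|k-l|/2},
\end{align}
and put $D_{\pm\infty}=0$. Since $g=\sum_{u,v}a_ua_ve^{-|\ell_u-\ell_v|}$, we have $\|c\|_2^2\le eg$. Young's convolution inequality then gives $\|D\|_2\le4.09\sqrt{eg}$.

Take as finite thresholds the integers $k$ for which the interval $(\sum_{l<k}c_l,\sum_{l\le k}c_l]$ contains a point $i\sqrt b/s$ with $i\in[1:s-1]$. Denote them by $t_1<\dots<t_{s'-1}$, where $s'\le s$, and let $t_{s'}\to\infty$. Then $\sum_{t_{j-1}<k<t_j}c_k\le\sqrt b/s$ for each $j$.

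For $\ell_u\le t_j$, set $p_u^j=e^{-t_j}\pi_u^j$, where
\begin{align}
\pi_u^j=e^{-(\ell_u+\max\{\ell_u,t_{j-1}\})/2}.
\end{align}
The ratio $p_u^{j-1}/p_u^j$ is $e^{t_j-\ell_u}$ if $\ell_u>t_{j-1}$, and $e^{t_j-(t_{j-1}+\max\{\ell_u,t_{j-2}\})/2}$ otherwise. In both cases it lies in $[1,e^{t_j}\pi_u^j]$. Thus the square root of the $j$-th summand in \eqref{eq:chain} is at most
\begin{align}
\sum_{u:\ell_u\le t_j}\pi_u^j+h(t_j)&\le D_{t_{j-1}}+\frac{\sqrt b}s+c_{t_j}+e^{1/2}D_{t_j}\nonumber\\
&\le\frac{\sqrt b}s+D_{t_{j-1}}+3D_{t_j}.
\end{align}
The thresholds are distinct. Lemma~\ref{lem:chain} with $s'$ states and Minkowski's inequality give
\begin{align}
\sqrt{\gamma_s(p)}\le\sqrt{b/s}+4\|D\|_2\le\sqrt{b/s}+27\sqrt g.
\end{align}

\section{Proofs of Lemma~\ref{lem:ends}, Theorems~\ref{thm:formula} and~\ref{thm:compare}, and Corollary~\ref{cor:states}}\label{app:leak}
\subsection{Auxiliary Lemmas}
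Let $p^{[m]}$ be obtained by splitting each entry of $p$ into $m$ equal entries.
\begin{lemma}\label{lem:flat}
For a fixed positive vector $p$ and fixed $s<\infty$,
\begin{align}
\liminf_{m\to\infty}\gamma_s(p^{[m]})/m\ge\kappa(p).
\end{align}
In particular, the uniform distribution on $m$ points has $s$-state guesswork at least $(1-o(1))m$.
\end{lemma}
\begin{proof}
Let $\Psi(\tau)$ be the minimum of $\sum_up_ue^{-\phi_u}$ over $\phi\ge0$ with $\sum_u\phi_u\le\tau$. This is Koopman's problem~\cite{Koopman57}. Its optimality conditions give $\phi_u=2(t-\ell_u)^+$ for some $t$. Along this parametrization, $\Psi=e^{-t}(f+h)$ and $d\tau=2e^tf\,dt$. Hence $\int_0^\infty\Psi=\kappa(p)$.

Fix $\eta\in(0,1)$ and a guesser for $p^{[m]}$, and let it run forever. Given its state sequence, the guesses are independent. Each has one of at most $s^2$ distributions, determined by the transition taken. Call a value \emph{light} if each of these distributions gives it mass at most $\eta$. At most $s^2/\eta$ values are not light. From each group of $m$ equal entries, we can therefore retain $m'=m-\lceil s^2/\eta\rceil$ light values.

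Given the states, a light value $v$ survives $k$ guesses with probability at least $e^{-\phi_v}$. Here $(1-\eta)\phi_v$ is the sum of its conditional probabilities in those guesses, so $\sum_v\phi_v\le k/(1-\eta)$. Jensen's inequality within each group gives
\begin{align}
\gamma_s(p^{[m]})&\ge\frac{m'}m\sum_{k\ge0}\Psi\Big(\frac k{(1-\eta)m'}\Big)\nonumber\\
&\ge(1-\eta)\frac{m'^2}m\kappa(p),
\end{align}
since $\Psi$ is non-increasing. Let $m\to\infty$ and then $\eta\to0$. The last assertion holds because $\kappa=1$ for a point mass.
\end{proof}

\begin{lemma}\label{lem:conv}
If $U-X-Y$ and $\theta\ge0$, then
\begin{align}
b(U|Y)&\ge B_*\,b(U),\label{eq:convb}\\
g(U|Y)+\theta b(U|Y)&\ge g(U)\min_Q\{F(Q)+\theta B(Q)\}.\label{eq:convg}
\end{align}
\end{lemma}
\begin{proof}
Let $p=P_U$ and $W_u=P_{Y|U=u}$. For a nonzero vector $c\ge0$, put $Q_c=|c|^{-1}\sum_uc_uP_{X|U=u}$. The minimum and the geometric mean are jointly concave, so
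\begin{align}
\sum_{u,v,y}c_uc_v\min\{W_u(y),W_v(y)\}&\ge|c|^2F(Q_c),\label{eq:jenF}\\
\sum_{u,v,y}c_uc_v\sqrt{W_u(y)W_v(y)}&\ge|c|^2B(Q_c).\label{eq:jenB}
\end{align}
Taking $c_u=\sqrt{p_u}$ in \eqref{eq:jenB} proves \eqref{eq:convb}. The left side of \eqref{eq:convg} is at least
\begin{align*}
\sum_{u,v,y}\min\{p_u,p_v\}\Big(&\min\{W_u(y),W_v(y)\}\\
&+\theta\sqrt{W_u(y)W_v(y)}\Big).
\end{align*}
Insert \eqref{eq:layer}, and apply \eqref{eq:jenF} and \eqref{eq:jenB} with $c_u=\mathbf 1\{p_u>t\}$. Since $\int_0^\infty|c|^2\,dt=g(U)$, this proves \eqref{eq:convg}.
\end{proof}

\begin{lemma}\label{lem:ach}
For every $Q$, we have $e^{-\cL_\infty}\le F(Q)$. For finite $s$, the quantity $e^{-\cL_s}$ is at most each of
\begin{align}
&B(Q),\qquad 2\big(F(Q)+B(Q)/s\big),\nonumber\\
&\big(\sqrt{B(Q)/s}+27\sqrt{F(Q)}\big)^2.\label{eq:three}
\end{align}
\end{lemma}
\begin{proof}
Let $c=\min_xP_X(x)$. Define $U_m$ by splitting each $x$ into $\lfloor mQ(x)\rfloor$ values of probability $c/m$ and one value carrying the remaining probability of $x$. Pairs that involve a remainder contribute $O(1)$ to $g$ and $O(\sqrt m)$ to $b$. Hence, as $m\to\infty$,
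\begin{gather*}
\frac{g(U_m)}{cm}\to1,\qquad\frac{g(U_m|Y)}{cm}\to F(Q),\\
\frac{b(U_m|Y)}{cm}\to B(Q).
\end{gather*}
The assertion for $s=\infty$ follows from \eqref{eq:ginf}.

For finite $s$, discarding the remainders and applying Lemma~\ref{lem:flat} gives $\gamma_s(U_m)\ge(1-o(1))cm$. To bound $\gamma_s(U_m|Y)$, apply $\gamma_s\le b$, \eqref{eq:main}, or \eqref{eq:sqrt} for each $y$, and sum over $y$. In the last case the sum is bounded by Minkowski's inequality. This gives the three expressions in \eqref{eq:three}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ends}}
The lower bounds on the leakages are in Lemma~\ref{lem:ach}. The upper bound for $s=1$ is \eqref{eq:convb}. For $s=\infty$, \eqref{eq:convg} with $\theta=0$ gives $1+g(U|Y)\ge F_*(1+g(U))$, and we apply \eqref{eq:ginf}.

\subsection{Proof of Theorem~\ref{thm:formula}}
Lemma~\ref{lem:ach} gives $e^{-\cL_s}\le4\mu_s$. For the converse, note that $\mu_s\le B_*$. The lower bounds of Theorem~\ref{thm:guess} and Lemma~\ref{lem:conv} give
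\begin{align}
\gamma_s(U|Y)\ge\mu_s\max\{g(U),\,b(U)/s\}.
\end{align}
By \eqref{eq:main}, the maximum is at least $\gamma_s(U)/4$.

\subsection{Proof of Theorem~\ref{thm:compare}}
Lemma~\ref{lem:ach} gives $\cL_s\ge\cL_1$. By \eqref{eq:convb} and \eqref{eq:sqrt},
\begin{align}
\gamma_s(U)\le b(U)\le\frac{b(U|Y)}{B_*}\le\frac{s\,\gamma_s(U|Y)}{B_*}.
\end{align}
Since $F_*\le B_*$, Lemma~\ref{lem:conv} and both sides of \eqref{eq:main} give
\begin{align}\label{eq:four}
\gamma_s(U)\le\frac2{F_*}\Big(g(U|Y)+\frac{b(U|Y)}s\Big)\le\frac{4\gamma_s(U|Y)}{F_*}.
\end{align}
This proves \eqref{eq:compare}. Equation \eqref{eq:sharp1} follows from Theorem~\ref{thm:iid}(a) with $s$ fixed.

For \eqref{eq:sharp2}, let $X=Y$ be uniform on $m$ points, so that $\cL_\infty=\log m$. Let $p_i=i^{-2}$ for $i\in[1:s]$. Take $U=(X,Z)$, where $Z$ is independent of $X$ and $P_Z\propto p$. Given $Y$, only $s$ values remain, so $\gamma_s(U|Y)=\gamma_\infty(Z)$. By Lemma~\ref{lem:flat} and homogeneity,
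\begin{align}
\liminf_{m\to\infty}(\cL_s-\cL_\infty)\ge\log\frac{\kappa(p)}{\gamma_\infty(p)}.
\end{align}
Here $\gamma_\infty(p)\le1+\log s$. Fix $L>2$. For $L\le e^t\le s/L$, we have $f(t)\ge1-1/L$ and
\begin{align}
h(t)\ge e^t\Big(\frac1{e^t+1}-\frac1{s+1}\Big)\ge1-\frac2L.
\end{align}
Thus $\kappa(p)\ge4(1-2/L)^2\log(s/L^2)$. Letting $s\to\infty$ and then $L\to\infty$ proves \eqref{eq:sharp2}.

A constant smaller than $2$ in \eqref{eq:main} would give a constant smaller than $4$ in \eqref{eq:four}, contradicting \eqref{eq:sharp2}. This completes the proof of Theorem~\ref{thm:guess} as well.

\subsection{Proof of Corollary~\ref{cor:states}}
We use a continuous form of Arikan's argument~\cite{Arikan96}. Let $Q$ minimize $F$. Let $\omega_y$ be the non-increasing rearrangement on $[0,1]$ of $W(y|X)$ under $X\sim Q$. Then $\sum_y\int\omega_y=1$ and $\sum_y\int2r\,\omega_y(r)\,dr=F_*$. By the Cauchy--Schwarz inequality with weight $2r+F_*$,
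\begin{align}
B(Q)=\sum_y\Big(\int\sqrt{\omega_y}\Big)^2&\le2F_*\int_0^1\frac{dr}{2r+F_*}\nonumber\\
&\le F_*\log\frac3{F_*}\le sF_*.
\end{align}
Lemma~\ref{lem:ach} now gives $\cL_s\ge\cL_\infty-\log4$. The other direction is \eqref{eq:compare}.

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
Write $F_n$ and $B_n$ for the forms associated with $W^n$. Let $\beta(y)=\sum_xQ^*(x)\sqrt{W(y|x)}$ and $\beta(y^n)=\prod_i\beta(y_i)$. Then $\sum_y\beta(y)^2=B_*$. Optimality of $Q^*$ gives
\begin{align}\label{eq:kkt}
\sum_y\sqrt{W(y|x)}\,\beta(y)\ge B_*,
\end{align}
with equality on $\mathrm{supp}(Q^*)$. Take products of \eqref{eq:kkt}, average over any $Q$ on $\mathcal X^n$, and apply the Cauchy--Schwarz inequality. This gives Gallager's identity $\min_QB_n(Q)=B_*^n$~\cite{Gallager65}, with the minimum attained by $Q^{*n}$.

\emph{Part (a).} Draw i.i.d.\ triples $(x_i,x_i',y_i)$ from the distribution
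\begin{align}
Q^*(x)Q^*(x')\sqrt{W(y|x)W(y|x')}/B_*,
\end{align}
and put $S_n=\sum_{i\le n}\log\frac{W(y_i|x_i)}{W(y_i|x_i')}$. Then
\begin{align}
F_n(Q^{*n})=B_*^n\,\E\big[e^{-|S_n|/2}\big].
\end{align}
The summands are bounded and symmetric, and have positive variance by hypothesis. By the Berry--Esseen theorem, $S_n$ lies in a unit interval with probability $O(n^{-1/2})$, uniformly over intervals. Hence
\begin{align}\label{eq:Fup}
F_n(Q^{*n})=O(B_*^n/\sqrt n).
\end{align}
The third bound in \eqref{eq:three} and the bound \eqref{eq:compare} give
\begin{align}
0\le nR_0+\log s-\cL_s\le O\big(s^{1/2}n^{-1/4}\big).
\end{align}

\emph{Part (b).} Now \eqref{eq:kkt} is an equality for every $x$, and $\beta>0$. So $V(y|x)=\sqrt{W(y|x)}\beta(y)/B_*$ is a channel. Its rows are linearly independent. Indeed, if $\sum_xd_xV(\cdot|x)=0$, then $\sum_xd_x=0$ and $Q^*+\epsilon d$ minimizes $B$ for small $\epsilon$, which forces $d=0$. Consequently there is a function $c$ on $\mathcal Y$ such that
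\begin{align}
\sum_{y:W(y|x)>0}V(y|x)\big(\log W(y|x)-c(y)\big)=0
\end{align}
for all $x$. Put $c(y^n)=\sum_ic(y_i)$. By Chebyshev's inequality, there is a constant $C$ such that, for every $x^n$, the set
\begin{align}\label{eq:window}
\{y^n:|\log W^n(y^n|x^n)-c(y^n)|\le C\sqrt n\}
\end{align}
has probability at least $\frac12$ under $V^n(\cdot|x^n)$.

For any $Q$ on $\mathcal X^n$, define functions on $\mathcal Y^n\times\mathbb R$ by
\begin{align}
\varphi(y^n,z)&=e^{z/2}\,Q\{x^n:W^n(y^n|x^n)>e^z\},\\
\psi(y^n,z)&=\beta(y^n)\,\mathbf 1\{|z-c(y^n)|\le C\sqrt n+1\}.
\end{align}
Then $\|\varphi\|_2^2=F_n(Q)$ and $\|\psi\|_2^2=2(C\sqrt n+1)B_*^n$. Expand $\langle\varphi,\psi\rangle$ as an average over $x^n$. Keep only $y^n$ in the set \eqref{eq:window}, and only $z$ in the unit interval just below $\log W^n(y^n|x^n)$. The integral of $e^{z/2}$ over this interval is $2(1-e^{-1/2})\sqrt{W^n(y^n|x^n)}$. Therefore
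\begin{align}
\langle\varphi,\psi\rangle\ge(1-e^{-1/2})B_*^n.
\end{align}
The Cauchy--Schwarz inequality gives $F_n(Q)=\Omega(B_*^n/\sqrt n)$, uniformly in $Q$. Together with \eqref{eq:Fup}, this shows that $\mu_s=\Theta\big(B_*^n(n^{-1/2}+s^{-1})\big)$ for $W^n$, uniformly in $s$. The result follows from Theorem~\ref{thm:formula} for finite $s$, and from Lemma~\ref{lem:ends} for $s=\infty$.

\section{Proof of Theorem~\ref{thm:bes}}\label{app:bes}
For this source $F_*=B_*=(1+\delta)/2$. Let $U=(X,Z)$, with $Z$ uniform on $[1:s]$ and independent of $(X,Y)$. Then $U$ is uniform on $N=2s$ points, and
\begin{align}
\gamma_s(U|Y)=(1-\delta)\frac{s+1}2+\delta\,\gamma_s(U).
\end{align}
It therefore suffices to prove
\begin{align}
\gamma_s(U)&>s+1\quad\text{for }s\ge2,\label{eq:strict}\\
\gamma_s(U)&\ge c_0s/2.\label{eq:linear}
\end{align}
Fix an optimal guesser for $U$.

\subsection{Proof of \eqref{eq:strict}}
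By \eqref{eq:main}, $\gamma_s(U)\ge s+1$. Suppose that equality holds. In the notation of Appendix~\ref{app:guess}, $K=A+A^{\mathsf T}-\mathbf 1\mathbf 1^{\mathsf T}$. By \eqref{eq:aKa}, the uniform probability vector $z$ has $z^{\mathsf T}Kz=1/s$. By \eqref{eq:MS}, it is a minimizer, and it has full support. Hence $K\mathbf 1=2\cdot\mathbf 1$, and \eqref{eq:split} shows that $K$ is positive semidefinite.

If $Ad=0$, then $d^{\mathsf T}Kd\le0$, and so $Kd=0$. Thus $\operatorname{rank}K\le s$. Since $K$ is nonnegative with row sums $2$, its eigenvalues are at most $2$. Its trace is $2s$, so every nonzero eigenvalue equals $2$, and $K^2=2K$. For each $u$, this gives
\begin{align}
\sum_{v\ne u}K_{uv}^2=1=\sum_{v\ne u}K_{uv}.
\end{align}
Each row of $K$ therefore has exactly one nonzero off-diagonal entry.

Now choose for each state one move of positive probability, and follow these moves for $s+1$ steps. Some state repeats, so some value $u$ is guessed twice. At least $s$ values $v$ are not guessed at all. For each such $v$, the value $u$ is guessed twice before $v$ with positive probability. Hence $A_{uv}+A_{vu}>1$, that is, $K_{uv}>0$. Since $s\ge2$, this is a contradiction.

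\subsection{Proof of \eqref{eq:linear}}
Fix $u$ and stop the guesser at time $T_u$. We use the standard last-exit form of loop erasure~\cite{LawlerL10}. Keep the last step made from the initial state $i_0$. If that step is not the successful one, it leads to a state $i_1$. Keep the last step made from $i_1$, and continue in this way. The kept steps, with their guesses, form the \emph{skeleton} $\sigma$. They start from distinct states, so the number $d$ of distinct wrong guesses in $\sigma$ is at most $s-1$.

The runs with skeleton $\sigma$ are obtained by inserting an arbitrary finite sequence of loops at each $i_r$. Such a loop runs from $i_r$ to its first return to $i_r$, avoids $i_0,\dots,i_{r-1}$, and never guesses $u$. Let $z_r$ be the total probability of these loops, and let $z_r(v)$ be that of the loops which guess $v$. The probability of a run is a product over its steps. So, for a skeleton of positive probability, $z_r<1$ and the inserted sequences are conditionally independent.

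The $r$-th sequence avoids $v$ with probability
\begin{align}
\frac{1-z_r}{1-z_r+z_r(v)}\ge\exp\Big(-\frac{z_r(v)}{1-z_r}\Big).
\end{align}
Here $z_r(v)/(1-z_r)$ is the expected number of its loops that guess $v$. For a value $v$ not in $\sigma$, put $\pi_v=\Pr(T_v>T_u\,|\,\sigma)$. It follows that the conditional expected number of guesses of $v$ is at least
\begin{align}
-\log\pi_v\ge1+\log\tfrac54-\tfrac54\pi_v.
\end{align}
Summing over the $N-1-d$ such values and counting the skeleton gives
\begin{align}\label{eq:skel}
\E[T_u\,|\,\sigma]\ge N+(N-1-d)\log\tfrac54-\tfrac54\sum_v\pi_v.
\end{align}

Finally, average over $\sigma$ and over $u=U$. Let $R$ be the number of distinct wrong values guessed before $U$. Every value is eventually guessed, and $U$ is uniform and independent of the guesses. So $R$ is uniform on $[0:N-1]$. Therefore
\begin{align}
\E\sum_v\pi_v&=\E[N-1-R]=s-\tfrac12,\\
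\E[d]&\le\E\min\{R,s-1\}=\tfrac34(s-1).
\end{align}
Substituting into \eqref{eq:skel},
\begin{align}
\gamma_s(U)\ge\Big(\frac34+\frac54\log\frac54\Big)s+\frac58-\frac14\log\frac54\ge\frac{c_0s}2.
\end{align}
This proves \eqref{eq:linear} and the theorem.

\end{document}
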